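\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs,enumitem}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{How Many Half-Spaces Does a Polyhedral Cluster Description Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A polyhedral description explains a clustering by giving each cluster a polyhedron that contains its points and no point of another cluster. We study the worst-case total number of half-spaces in such a description when $K$ clusters lie in unit balls whose centers are at least $\Delta>2$ apart. The dimension, the number of points and the coefficients of the half-spaces are unrestricted. We show that the exponent of $K$ is a step function of $\Delta$, with jumps at $\Delta_\ell=\sqrt2+\sqrt{2+2/\ell}$ for $\ell=1,2,\dots$, and we determine it everywhere except at the jumps. The answer is $K^{3/2-o(1)}$ for every fixed $\Delta>\Delta_1$, however large. It is $K^{2-1/(\ell+1)-o(1)}$ for $\Delta_\ell<\Delta<\Delta_{\ell-1}$, and $\Theta(K^2)$ for $\Delta<2\sqrt2$. The worst-case exponent is also $3/2$ for mixtures of spherical Gaussians with variances at most one, separation a large constant times $\sqrt{\ln K}$, and one percent error. These savings depend on letting the polyhedra overlap away from the data: non-intersecting polyhedra can require $\Omega(K^2/\Delta^2)$ half-spaces.
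\end{abstract}

\section{Introduction}

A clustering is useful to a practitioner only if the groups can be described, and a description is useful only if it is short. Lawless and G\"unl\"uk \cite{LG} proposed describing each cluster by a polyhedron. A data point is correctly explained when it lies in the polyhedron of its own cluster and in no other. They showed that finding the simplest description is NP-hard and developed an integer programming method for it. Unlike the leaves of a decision tree, their polyhedra may intersect in regions that contain no data.

This paper asks how short the best description is. If the convex hulls of $K$ clusters are disjoint, then one half-space for each ordered pair of clusters gives a description with $K(K-1)$ half-spaces. In it, each cluster is explained by comparing it with every other cluster. One would hope that well-separated clusters can be explained far more briefly, perhaps with a nearly linear number of half-spaces once the separation is large.

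We show that separation helps, but only in discrete steps and only up to a point. Table \ref{tab:main} gives the worst case for clusters of radius one. The number of half-spaces is essentially quadratic until the distance between centers passes $2\sqrt2$. Its exponent then falls through the values $2-1/(\ell+1)$ and reaches $3/2$ once the distance passes $2+\sqrt2$. No further constant separation lowers it.

\begin{table}[h]\centering\small
\caption{Worst-case number of half-spaces in an error-free description of $K$ clusters of radius one, over all dimensions and all numbers of points. The separation $\Delta$ is fixed and $K\to\infty$.}\label{tab:main}
\begin{tabular}{lll}
\toprule
Separation & Overlap allowed & Non-intersecting\\
\midrule
$\Delta>2+\sqrt2\approx3.41$ & $K^{3/2-o(1)}$ & $\Theta(K^2)$\\
$\sqrt2+\sqrt3<\Delta<2+\sqrt2$ & $K^{5/3-o(1)}$ & $\Theta(K^2)$\\
$\Delta_\ell<\Delta<\Delta_{\ell-1}$ & $K^{2-1/(\ell+1)-o(1)}$ & $\Theta(K^2)$\\
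$2<\Delta<2\sqrt2\approx2.83$ & $\Theta(K^2)$ & $\Theta(K^2)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Work}

Most of the theory of explainable clustering fixes the size of the explanation and bounds the loss in clustering cost. This line began with the threshold trees of Dasgupta et al.\ \cite{DFMR}; see also \cite{GPSY,MS}. In cluster description \cite{DGR,LG} the clusters are fixed and the size of the explanation is minimized. We know of no earlier worst-case analysis of that size for separated clusters in high dimension.

The closest results concern clusters that are single points, described by restricted half-spaces. Kushilevitz et al.\ \cite{KLRS} showed that $K$ binary vectors have witness sets of average size $O(\sqrt K)$, and that projective planes make this tight. In our language, axis-parallel descriptions of binary points have worst-case size $\Theta(K^{3/2})$. A navigable graph is a description of points by bisector half-spaces. Diwan et al.\ \cite{DGMMS} showed that such graphs have $K^{3/2\pm o(1)}$ edges in the worst case, and Conway et al.\ \cite{Conway} obtained $O(K^{3/2})$ by splitting the points into cliques.

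We borrow the splitting idea. Our upper bound for Gaussian mixtures is the argument of \cite{Conway} with a margin added, and our upper bounds for balls need a new geometric lemma. The earlier lower bounds do not carry over. Their instances consist of vertices of a cube, each of which is described by one unrestricted half-space. Our lower bounds hold against all half-spaces.

In the plane, $K\ge3$ disjoint compact convex sets can be enclosed in non-overlapping polygons with at most $6K-9$ sides in total \cite{ERS}. In high dimension, approximating a single convex set by few half-spaces has been studied under the Gaussian measure \cite{DNOS,Nad}. Our setting differs in that one cluster may need linearly many half-spaces. The question is how many clusters can be hard at the same time.

\subsection{Main Contributions}
\begin{itemize}
\item We determine the exponent of the worst-case size of an error-free description for every fixed separation $\Delta>2$ other than the jump points (Theorem \ref{thm:main}). The descriptions use dense half-spaces and depend only on the cluster centers.
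\item The main step is a construction of hard instances from subspaces of a finite vector space. It gives the lower bound on every step, including $K^{3/2-o(1)}$ at arbitrarily large constant separation.
\item We show that the exponent $3/2$ persists with an error budget and polynomially many data points, for spherical Gaussian clusters whose standard deviations may differ by a factor of two (Theorem \ref{thm:gauss}).
\item We show that non-intersecting polyhedra can need $\Omega(K^2/\Delta^2)$ half-spaces on instances where $K$ overlapping half-spaces suffice (Theorem \ref{thm:disjoint}).
\end{itemize}

Section \ref{sec:form} defines the problem and states the main theorem. Section \ref{sec:upper} constructs small descriptions and Section \ref{sec:lower} constructs hard instances. Section \ref{sec:ext} treats error budgets and overlap. The proofs are collected in the Appendix.

\section{Problem Formulation}\label{sec:form}

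The input is a set of $N$ points in $\R^m$, partitioned into clusters $C_1,\dots,C_K$. A \emph{description} is a list of polyhedra $P_1,\dots,P_K$, each given as an intersection of closed half-spaces. A point of $C_i$ is \emph{correctly explained} if it lies in $P_i$ and in no other $P_j$. The description is \emph{exact} if every point is correctly explained. Its \emph{size} is the total number of half-spaces, where a half-space is counted once for each polyhedron that uses it, as in \cite{LG}. All norms are Euclidean and $B(c,r)$ is a closed ball.

\begin{definition}
A clustering is \emph{$\Delta$-separated} if there are centers $c_1,\dots,c_K$ with $C_i\subseteq B(c_i,1)$ and $\|c_i-c_j\|\ge\Delta$ for all $i\ne j$. For $\Delta>2$, let $H(K,\Delta)$ be the least integer such that every $\Delta$-separated clustering with $K$ clusters, for every $m$ and $N$, has an exact description of at most that size.
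\end{definition}

The bisectors of the centers give a description with disjoint interiors, and shifting them slightly makes the polyhedra disjoint. Hence $H(K,\Delta)\le K(K-1)$, even without overlap. Set $\Delta_0=\infty$ and
$$\Delta_\ell=\sqrt2+\sqrt{2+2/\ell}\qquad(\ell\ge1).$$
This sequence decreases to $2\sqrt2$.

\begin{theorem}\label{thm:main}
Fix $\Delta>2$ and an integer $\ell\ge1$.
\begin{enumerate}[label=(\alph*)]
\item If $\Delta>\Delta_\ell$, then $H(K,\Delta)=O(K^{2-1/(\ell+1)})$.
\item If $\Delta<\Delta_{\ell-1}$, then for every $\delta>0$ and all large $K$ we have $H(K,\Delta)\ge K^{2-1/(\ell+1)-\delta}$. This is witnessed in dimension at most $K^\delta$.
\item If $\Delta<2\sqrt2$, then $H(K,\Delta)=\Theta(K^2)$.
\end{enumerate}
The implied constants depend only on $\Delta$ and $\ell$.
\end{theorem}

Parts (a) and (b) match on each interval $(\Delta_\ell,\Delta_{\ell-1})$. Applying (b) for all $\ell$ gives $H(K,2\sqrt2)=K^{2-o(1)}$. At a jump point $\Delta_\ell$ the theorem only places the exponent between those of the two adjacent steps.

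Lawless and G\"unl\"uk also restrict half-spaces to few nonzero, small integer coefficients, and they charge for each nonzero coefficient. Our lower bounds hold under all such restrictions and charges. Our upper bounds need dense half-spaces. This is unavoidable for Euclidean separation: if two unit balls have centers $0$ and $\Delta(1,\dots,1)/\sqrt m$, then a half-space that contains the first ball and has at most $m/\Delta^2$ nonzero coefficients also contains the second center.

The hard clusters in (b) and (c) are fine nets of spheres, so $N$ is exponential in $m$. Section \ref{sec:gauss} gives hard instances with polynomially many points.

\section{Constructing Small Descriptions}\label{sec:upper}

We split the clusters arbitrarily into blocks of size about $K^{1/(\ell+1)}$ and first describe each cluster using only its own block $G$. For $S\subseteq G$ let $c_S$ be the average of the centers indexed by $S$. For $i\in G$ define
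$$P_i^0=\big\{x:\ (c_S-c_i)^T(x-c_i)\le\|c_S-c_i\|\ \text{ for all } S\subseteq G\text{ with } i\in S,\ |S|=\ell+1\big\}.$$
This polyhedron contains $B(c_i,1)$. Although it ignores the other blocks, it already avoids most of their clusters on average.

\begin{lemma}\label{lem:ply}
If $\Delta>\Delta_\ell$, there is a constant $t_0=t_0(\Delta,\ell)$ such that every unit ball meets at most $t_0$ of the polyhedra $P_i^0$, $i\in G$.
\end{lemma}

Each remaining conflict between a polyhedron and a cluster is repaired with one more half-space. The first stage and the repairs each use $O(K^{2-1/(\ell+1)})$ half-spaces, which gives Theorem \ref{thm:main}(a).

\section{Hard Instances from Subspaces}\label{sec:lower}

Our instances have about $K/2$ \emph{inner} clusters and $K/2$ \emph{outer} clusters. Each inner cluster has about $K^{\ell/(\ell+1)}$ outer clusters as neighbors, and a half-space that contains it can exclude very few of them.

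A first attempt puts the inner centers on orthogonal axes and makes each outer center a signed sum of many inner centers. This fails because the outer centers are then so long that one half-space, pointing towards the sum of many of them, excludes them all. We need the inner centers to share coordinates, so that the outer centers stay short. We therefore index inner clusters by $d$-dimensional subspaces of $\F_q^\nu$, and coordinates by $k$-dimensional subspaces with $k\ll d$. Encoding a subspace by its small subspaces is familiar from agreement tests on the Grassmann graph \cite{KMS}.

\subsection{Counting Subspaces}

Given $q,k,d$, put $n=q^d$ and let $L$ be the number of $k$-dimensional subspaces of $\F_q^d$. For $U\subseteq\F_q^\nu$ define
$$\Lambda(U)=\frac{\text{number of $k$-dimensional subspaces contained in }U}{L}.$$
A $d$-dimensional subspace has $n$ points and $\Lambda=1$. Part (ii) of the next lemma says that raising $\Lambda$ noticeably above $\ell$ takes almost $\ell+1$ whole subspaces' worth of points. This is the source of the steps in Theorem \ref{thm:main}.

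\begin{lemma}\label{lem:count}
Let $\ell\ge1$, $0<\gamma\le1/10$ and $0<\eta\le1/4$. There are a prime $q$ and integers $k\ge1$ and $d\ge2k/\gamma$ such that the following hold in $\F_q^\nu$ for every $\nu$.
\begin{enumerate}[label=(\roman*)]
\item Distinct $d$-dimensional subspaces $F,F'$ satisfy $\Lambda(F\cap F')\le\eta$.
\item If $|U|\le(\ell+1-\gamma)n$, then $\Lambda(U)\le\ell+\eta$.
\item If $F$ is a $d$-dimensional subspace and $|U|\le(1-\gamma)n$, then $\Lambda(F\cup U)\le1+\eta|U|/n$.
\end{enumerate}
\end{lemma}

\subsection{The Random Construction}\label{sec:construction}

Fix $\ell,\gamma,\eta$ and take $q,k,d$ from Lemma \ref{lem:count}. These are constants, while $a=\lfloor K/2\rfloor$ tends to infinity. Let $\nu$ be the least integer with $q^{d(\nu-d)}\ge a$. The space $\F_q^\nu$ has at least $q^{d(\nu-d)}$ subspaces of dimension $d$. Let $\mathcal F$ be any $a$ of them. Let $M$ be the number of $k$-dimensional subspaces, and set
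$$m=2M,\qquad p=a^{-1/((\ell+1)(n-1))},\qquad \tau=p^{\gamma/8},\qquad D=a^{\ell/(\ell+1)},\qquad \chi=\lfloor Da^{-3\gamma}\rfloor .$$
We have $q^\nu=\Theta(a^{1/d})$ and $a^{1/d}\le q^{k(\nu-k)}\le M\le q^{k\nu}$. Since $n-1\ge d$ and $k/d\le\gamma/2$, for large $a$
\begin{equation}\label{eq:dim}
1/p\le M\qquad\text{and}\qquad m\le a^\gamma .
\end{equation}

Index the first $M$ coordinates of $\R^m$ by the $k$-dimensional subspaces $V$. We define three kinds of vectors.
\begin{itemize}
\item For $F\in\mathcal F$, the unit vector $u_F$ has entry $L^{-1/2}$ at each $V\subseteq F$ and is zero elsewhere.
\item Let $s_0=1$. For nonzero $x\in\F_q^\nu$ let the $s_x$ be independent, equal to $+1$ and to $-1$ with probability $p$ each, and $0$ otherwise. The vector $\Phi$ has entry $L^{-1/2}\prod_{x\in V}s_x$ at $V$ and is zero on the last $M$ coordinates.
\item The vector $\xi$ is zero on the first $M$ coordinates. Its other entries are uniform in $\{\pm2/\sqrt M\}$, independent of each other and of $s$. Its only role is to keep the outer centers apart from all other centers.
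\end{itemize}

Let $\mathcal E_F$ be the event that $s_x=1$ for all $x\in F$. It has probability $p^{n-1}=D/a$. On this event $\Phi$ agrees with $u_F$ on the support of $u_F$. The next lemma shows that a fixed direction can correlate with the rest of $\Phi$ only by correctly guessing many points at which $s$ is nonzero.

\begin{lemma}\label{lem:tail}
For all large $a$ the following holds. For every $F\in\mathcal F$ and every unit vector $w\in\R^m$ there is a random set $U\subseteq\F_q^\nu\setminus F$ such that, conditioned on $\mathcal E_F$:
\begin{enumerate}[label=(\roman*)]
\item $\Pr(|U|>yn)\le a^{-(1-2\gamma)y/(\ell+1)}$ for every real $y\ge0$;
\item with probability at least $1-a^{-2}$, both $|w^T\xi|\le\tau$ and
$$w^T\Big(\frac{\Phi}{\ell}-u_F\Big)\le\sqrt{\Big(1-\frac1\ell\Big)^2+\frac{\Lambda(F\cup U)-1}{\ell^2}}+\tau .$$
\end{enumerate}
\end{lemma}

The outer clusters come from $a$ independent copies $(s^j,\Phi^j,\xi^j)$ of this experiment. Let $\Gamma(F)$ be the set of $j$ for which $s^j$ equals $1$ on $F$, and let $\deg(j)$ be the number of $F\in\mathcal F$ with $j\in\Gamma(F)$. A description is chosen after the copies are drawn. Because the dimension is small, this gives it little advantage.

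\begin{lemma}\label{lem:sample}
For all large $a$ there is an outcome of the $a$ copies with these properties.
\begin{enumerate}[label=(\roman*)]
\item $\|\xi^j-\xi^{j'}\|\ge2$ for all $j\ne j'$.
\item For every $F\in\mathcal F$ we have $|\Gamma(F)|\ge0.9D$. Moreover, for every polyhedron $P$ with at most $\chi$ half-spaces, the fraction of $j\in\Gamma(F)$ with $\Phi^j+\xi^j\in P$ is at least $\Pr(\Phi+\xi\in P\mid\mathcal E_F)-0.1$.
\item $\sum_j\deg(j)^2\le3aD^2$.
\end{enumerate}
\end{lemma}

For Theorem \ref{thm:main}(b) we place the inner centers at $\lambda u_F$ and the outer centers at $(\lambda-1)\Phi^j/\ell+\lambda\xi^j$, with $\lambda$ slightly above $\Delta/\sqrt2$. We then show that every inner cluster needs more than $\chi$ half-spaces.

\section{Error Budgets and Overlap}\label{sec:ext}

\subsection{Gaussian Mixtures}\label{sec:gauss}

The model of \cite{LG} allows a budget $\alpha$ of incorrectly explained points, and the synthetic experiments there use Gaussian clusters. Consider an equally weighted mixture of $K$ Gaussians $\mathcal N(c_i,\sigma_i^2I)$ with $\sigma_i\le1$. Its \emph{separation} is $\min_{i\ne j}\|c_i-c_j\|$. The \emph{error} of a description is the probability that a random point, labeled by its component, is not correctly explained. Separation of order $\sqrt{\ln K}$ is the threshold for learning such mixtures from polynomially many samples \cite{RV}.

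\begin{theorem}\label{thm:gauss}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Let $0<\varepsilon<1$. Every such mixture with separation at least $\sqrt{32\ln(2K/\varepsilon)}$ has a description of size at most $3K^{3/2}$ and error at most $\varepsilon$.
\item For all constants $\kappa,\delta>0$ and all large $K$, there is such a mixture in dimension at most $K^\delta$, with $\sigma_i\in\{1/2,1\}$ and separation at least $\kappa\sqrt{\ln K}$, for which every description of error at most $1/100$ has size at least $K^{3/2-\delta}$.
\item For a labeled sample of $N=K^4$ points from the mixture in (b), with probability $1-o(1)$, every description that explains all but $\alpha=N/200$ points has size at least $K^{3/2-\delta}$.
\end{enumerate}
\end{theorem}

\subsection{Non-Intersecting Polyhedra}

Lawless and G\"unl\"uk motivate overlap with an example in which each animal is identified by the sound it makes. The next theorem turns that example into a lower bound against arbitrary half-spaces. It also covers oblique decision trees with one leaf per cluster, when each leaf is charged for its path as in \cite{LG}.

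\begin{theorem}\label{thm:disjoint}
For every $K\ge2$ and $\Delta>2$, there is a $\Delta$-separated clustering that has an exact description of size $K$, while every exact description by polyhedra with pairwise disjoint interiors has size at least $K(K-1)/(4\Delta^2)$. For the mixture with components $\mathcal N(\Delta e_i,I)$ in $\R^K$, every description with pairwise disjoint interiors and error at most $1/100$ has size $\Omega(K^2/\Delta^2)$.
\end{theorem}

For Gaussian mixtures with separation a large constant times $\sqrt{\ln K}$, the worst-case exponent is therefore $3/2$ with overlap and $2$ without it.

\section{Conclusion}

We determined how the worst-case size of a polyhedral description depends on the separation of the clusters. When the polyhedra may overlap, the exponent falls in steps from $2$ to $3/2$ and then stays there. When they may not, it remains $2$ at every fixed separation.

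Three questions remain. We do not know the exponent exactly at the jump points $\Delta_\ell$, or whether the $K^{o(1)}$ factors in the lower bounds are necessary. Our Gaussian lower bound also uses two different variances, and it would be interesting to prove it with one.

\appendix
\section{Appendix}

\subsection{Standard Tools}

We use the Chernoff--Hoeffding bounds, the bound $\mathrm{Var}f(g)\le\mathrm{Lip}(f)^2$ for a standard Gaussian vector $g$, and the following facts.

\medskip\noindent\textbf{Nets.} For $0<\eta<1$ let $Z_\eta$ be a finite $\eta$-net of the unit sphere in $\R^m$. If $\|w\|=1$ and the half-space $\{x:w^T(x-c)\le\theta\}$ contains $c+Z_\eta$, then $\theta\ge1-\eta$.

\medskip\noindent\textbf{Hypercontractivity} \cite[Theorem 9.21]{OD}. If $R$ is a multilinear polynomial of degree at most $Q$ in independent uniform signs, then $\E R^{2h}\le(2h-1)^{Qh}(\E R^2)^h$ for all integers $h\ge1$.

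\medskip\noindent\textbf{The Vapnik--Chervonenkis inequality} \cite[Theorem 12.5]{DGL}. Suppose a family of sets induces at most $\Pi$ subsets on any $t$ points. For $t$ independent samples, the probability that the empirical frequency of some set differs from its probability by more than $\varepsilon$ is at most $8\Pi e^{-t\varepsilon^2/32}$. Half-spaces in $\R^m$ induce at most $(t+1)^{m+1}$ subsets on $t$ points.

\medskip\noindent\textbf{Talagrand's majorizing measure theorem} \cite[Theorem 8.6.1]{Ver}. There is an absolute constant $A_0$ such that every finite $T\subset\R^m$ has subsets $T_0,T_1,\dots$ with $|T_0|=1$, $|T_i|\le2^{2^i}$ and
$$\sum_{i\ge0}2^{i/2}\,\mathrm{dist}(t,T_i)\le A_0\,\E\max_{t'\in T}g^Tt'\qquad\text{for all }t\in T.$$

\subsection{Proof of Lemma \ref{lem:ply} and Theorem \ref{thm:main}(a)}

\begin{proof}[Proof of Lemma \ref{lem:ply}]
Let $I\subseteq G$ have size $t\ge\ell+1$, and suppose that points $x_i\in P_i^0$, $i\in I$, lie in a common unit ball. For $S\subseteq I$ of size $\ell+1$ put $r_S^2=\frac1{\ell+1}\sum_{i\in S}\|c_i-c_S\|^2$. For $i\in S$ the constraint of $P_i^0$ indexed by $S$ reads
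$$c_i^T(c_i-c_S)\le x_i^T(c_i-c_S)+\|c_i-c_S\|.$$
Average over $i\in S$ and use $\sum_{i\in S}(c_i-c_S)=0$. This gives
\begin{equation}\label{eq:S}
r_S^2\le\frac1{2(\ell+1)^2}\sum_{i,j\in S}(x_i-x_j)^T(c_i-c_j)+r_S .
\end{equation}
We also have $r_S^2=\frac1{2(\ell+1)^2}\sum_{i,j\in S}\|c_i-c_j\|^2$.

Let $(i,j)$ be a uniformly random pair of distinct elements of $I$. Put $A^2=\E\|c_i-c_j\|^2\ge\Delta^2$ and $\omega=\ell/(2\ell+2)$. The mean squared distance of the $x_i$ from their average is at most one, so $\E\|x_i-x_j\|^2\le2t/(t-1)$. Now average \eqref{eq:S} over all $S$. Since $\E r_S^2=\omega A^2$, the Cauchy--Schwarz inequality gives
$$\omega A^2\le\omega A\sqrt{2t/(t-1)}+\sqrt\omega\,A .$$
Therefore $\Delta\le A\le\sqrt{2t/(t-1)}+\sqrt{2+2/\ell}$. The right side tends to $\Delta_\ell<\Delta$ as $t\to\infty$, so $t$ is bounded in terms of $\Delta$ and $\ell$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
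Let $r=\lceil K^{1/(\ell+1)}\rceil$ and split the clusters into $\lceil K/r\rceil$ blocks of size at most $r$. Start from the polyhedra $P_i^0$. Whenever $j\ne i$ and $P_i^0$ meets $B(c_j,1)$, add to $P_i^0$ the half-space
$$\{x:(c_j-c_i)^T(x-c_i)\le\|c_j-c_i\|\}.$$
It contains $B(c_i,1)$, and it misses $B(c_j,1)$ because $\Delta>2$. The resulting description is exact. By Lemma \ref{lem:ply}, each $j$ causes at most $t_0$ additions per block. The size is thus at most
\[K\binom{r-1}{\ell}+t_0K\lceil K/r\rceil\le(1+2t_0)K^{2-1/(\ell+1)}.\qedhere\]
\end{proof}

\subsection{Proof of Lemma \ref{lem:count}}

\begin{proof}
Fix a prime $q>(\ell+1)^2/\gamma$. We choose $k$ large in terms of $q,\ell,\gamma,\eta$, and then $d$ large in terms of $k$ as well.

\emph{Part (i).} The intersection has dimension at most $d-1$, so $\Lambda(F\cap F')\le(q^{d-k}-1)/(q^d-1)\le q^{-k}$. This is at most $\eta$ for large $k$.

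\emph{Part (iii).} Let $V\subseteq F\cup U$ be a $k$-dimensional subspace with $V\not\subseteq F$. Then $|V\cap F|\le q^{k-1}$, so $V$ has at least $(q^k-2q^{k-1})^k$ ordered bases inside $V\setminus F\subseteq U$. Since $L\ge(n/q^k)^k$ and $2/q\le\gamma/2$,
$$\Lambda(F\cup U)-1\le\Big(\frac{|U|}{(1-\gamma/2)n}\Big)^k\le2\,\frac{|U|}{n}\,(1-\gamma/2)^{k-1}.$$
This is at most $\eta|U|/n$ for large $k$.

\emph{Part (ii).} Let $|U|\le(\ell+1-\gamma)n$. We show that for large $k$, independently of $d$ and $\nu$, at most $(\ell+\eta/2)n^k$ tuples $(x_1,\dots,x_k)$ have their span inside $U$. This suffices. A $d$-dimensional space has at least $(1-q^{k-d})n^k$ independent $k$-tuples, and all $k$-dimensional subspaces have the same number of bases. Hence $\Lambda(U)\le(\ell+\eta/2)/(1-q^{k-d})$, which is at most $\ell+\eta$ for large $d$.

Put $\varepsilon=\gamma/(4(\ell+1))$, $h=12(\ell+1)$ and $\rho=1/(4h)$. Call a $d$-dimensional subspace \emph{rich} if more than $(1-\varepsilon)n$ of its points lie in $U$. Two distinct rich subspaces share at most $n/q$ points. If there were $\ell+1$ rich subspaces, we would have
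$$|U|>(\ell+1)(1-\varepsilon)n-\binom{\ell+1}2\frac nq>(\ell+1-\gamma)n .$$
So there are at most $\ell$, and at most $\ell n^k$ tuples lie inside a rich subspace.

For a subspace $V\subseteq U$ define
$$A(V)=\{x:V+\F_qx\subseteq U\},\qquad S(V)=\{x\in A(V):|A(V+\F_qx)|\ge|A(V)|-\rho n\}.$$
Then $V\subseteq S(V)\subseteq A(V)\subseteq U$, and $S(V)$ is closed under scalar multiplication. The set $A(V)$ is invariant under translation by $V$, and it can only shrink as $V$ grows.

\medskip\noindent\emph{Claim. If $|S(V)|>(1-\varepsilon)n$, then $V$ lies in a rich subspace.}

\smallskip
The proof is a standard argument with approximate symmetries of a set (compare \cite[Chapter 2]{TV}). Write $A=A(V)$ and $S=S(V)$, so that $|A|\ge|S|>n/2$. For $x\in S$, the subset $A(V+\F_qx)$ of $A$ is invariant under translation by $x$. Hence $|(A+x)\setminus A|\le\rho n$. By the triangle inequality, every $z$ in the $h$-fold sumset $hS$ satisfies $|(A+z)\setminus A|\le n/4$, and so $|A\cap(A+z)|\ge|A|/2$. Since $\sum_z|A\cap(A+z)|=|A|^2$, we get
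$$|hS|\le2|A|\le2(\ell+1)n .$$

Let $F$ be the span of $S$. In the Cayley graph of $F$ with generators $S$, the set $hS$ is the ball of radius $h$ around $0$. If $hS\ne F$, there is a shortest path $0=z_0,z_1,\dots,z_h$. The sets $z_{3i}+S$ for $0\le i<h/3$ are then disjoint subsets of $hS$. This gives $|hS|>hn/6=2(\ell+1)n$, a contradiction. So $F=hS$ and $n/2<|F|\le2(\ell+1)n<qn$. As $|F|$ is a power of $q$, it equals $n$. Since $S\subseteq F\cap U$, the subspace $F$ is rich, and it contains $V$. This proves the claim.

\medskip
Consider a tuple whose span is inside $U$ but inside no rich subspace. Choosing one witness for each rich subspace, we find $\ell$ positions whose entries do not all lie in any one rich subspace. At the cost of a factor $k^\ell$ in the count, we may assume these are the first $\ell$ positions.

Let $V_j$ be the span of $x_1,\dots,x_j$. For $j\ge\ell$ the claim gives $|S(V_j)|\le(1-\varepsilon)n$. We always have $x_{j+1}\in A(V_j)$. Call $j\in\{\ell,\dots,k-1\}$ a \emph{drop} if $x_{j+1}\notin S(V_j)$. At a drop, $|A(V_{j+1})|<|A(V_j)|-\rho n$. So there are at most $J=(\ell+1)/\rho$ drops, and at most $(k+1)^J$ choices for their positions. The first $\ell$ entries, and each entry $x_{j+1}$ with $j$ a drop, have at most $(\ell+1)n$ possible values. Every other entry has at most $(1-\varepsilon)n$ possible values, given the earlier ones. The number of tuples is therefore at most
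$$k^\ell(k+1)^J\big(2(\ell+1)\big)^{\ell+J}(1-\varepsilon)^kn^k .$$
This is at most $\eta n^k/2$ for large $k$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:tail}}

\begin{proof}
All probabilities are conditioned on $\mathcal E_F$, which does not affect $\xi$ or the $s_x$ with $x\notin F$. Put $Q=q^k$. For $x\notin F$ let $I_x=\sum_{V\ni x}w_V^2$, so that $\sum_xI_x\le Q$. Call $x\notin F$ \emph{heavy} if $I_x>p^\gamma$ and \emph{light} otherwise. There are at most $Qp^{-\gamma}$ heavy points. Let $U$ be the set of heavy $x$ with $s_x\ne0$.

\emph{Part (i).} For an integer $t\ge1$ and large $a$,
$$\Pr(|U|\ge t)\le(2Qp^{1-\gamma})^t\le p^{(1-2\gamma)t}.$$
Take $t=\lfloor yn\rfloor+1$ and use $p^n\le a^{-1/(\ell+1)}$.

\emph{Part (ii).} Let $\Phi^U$ be $\Phi$ with all coordinates $V\not\subseteq F\cup U$ set to zero. The vectors $u_F$ and $\Phi^U-u_F$ have disjoint supports, and $\|\Phi^U-u_F\|^2\le\Lambda(F\cup U)-1$. Hence
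$$\|\Phi^U/\ell-u_F\|^2\le(1-1/\ell)^2+(\Lambda(F\cup U)-1)/\ell^2 .$$
It remains to show that $w^T\xi$ and $R=w^T(\Phi-\Phi^U)$ are at most $\tau$ in absolute value. By Hoeffding's inequality and \eqref{eq:dim},
$$\Pr(|w^T\xi|>\tau)\le2e^{-\tau^2M/8}\le2\exp(-p^{\gamma/4-1}/8).$$

Let $\Theta$ be the sum of $I_x$ over the light points $x$ with $s_x\ne0$. Using $e^z\le1+2z$ on $[0,1]$, we have $\E e^{\Theta/p^\gamma}\le\exp(4Qp^{1-\gamma})\le2$ for large $a$. Thus
$$\Pr(\Theta>p^{\gamma/2})\le2\exp(-p^{-\gamma/2}).$$

Now condition on the support of $s$, which determines $U$ and $\Theta$. The nonzero $s_x$ with $x\notin F$ are independent uniform signs, and
$$R=L^{-1/2}\sum_Vw_V\prod_{x\in V\setminus F}s_x ,$$
where the sum runs over those $V$ in the support that are not contained in $F\cup U$. For such $V$ the set $V\setminus F$ spans $V$, so different $V$ give different monomials. Each such $V$ also contains a light point with $s_x\ne0$. Therefore $\E R^2\le\Theta$. If $\Theta\le p^{\gamma/2}$, hypercontractivity and Markov's inequality give, for every integer $h\ge1$,
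$$\Pr(|R|>\tau)\le(2h)^{Qh}p^{\gamma h/2}\tau^{-2h}=(2h)^{Qh}p^{\gamma h/4}.$$
Recall that $p$ is a fixed negative power of $a$. With $h$ a large constant, the three failure probabilities sum to at most $a^{-2}$ for large $a$, uniformly in $F$ and $w$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:sample}}

\begin{proof}
We show that (i) and (ii) hold with probability $1-o(1)$, and (iii) with probability at least $2/3-o(1)$.

\emph{Part (i).} Two copies of $\xi$ differ in at least $M/4$ coordinates with probability at least $1-e^{-M/8}$. Each such coordinate adds $16/M$ to their squared distance. Since $M\ge a^{1/d}$, a union bound over pairs applies.

\emph{Part (ii).} The size $t=|\Gamma(F)|$ is binomial with mean $D$, so it lies in $[0.9D,1.1D]$ except with probability $e^{-\Omega(D)}$. Given $\Gamma(F)$, the vectors $\Phi^j+\xi^j$ with $j\in\Gamma(F)$ are independent and have the law of $\Phi+\xi$ conditioned on $\mathcal E_F$. Polyhedra with at most $\chi$ half-spaces induce at most $(t+1)^{(m+1)\chi}$ subsets on $t$ points. By \eqref{eq:dim}, the logarithm of this number is $O(Da^{-2\gamma}\ln a)=o(D)$. The Vapnik--Chervonenkis inequality bounds the failure probability by $e^{-\Omega(D)}$, and we take a union bound over $F$.

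\emph{Part (iii).} If $\dim(F\cap F')=i$, then
$$\Pr(\mathcal E_F\cap\mathcal E_{F'})=(D/a)^2p^{-(q^i-1)}\le(D/a)^2a^{i/(2d)},$$
because $(q^i-1)/(q^d-1)\le i/d$ by convexity. For fixed $F$ and $i\ge1$, there are at most $n^iq^{\nu(d-i)}=O(a^{1-i/d})$ such subspaces $F'$. Summing over pairs gives $\E\deg(j)^2\le(1+o(1))D^2$. Markov's inequality completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}(b) and (c)}

\begin{proof}[Proof of (b)]
If $\ell\ge2$, the hypothesis says that $\Delta/\sqrt2<1+\sqrt{\ell/(\ell-1)}$. So for every $\ell\ge1$ we can choose $\lambda>\Delta/\sqrt2$ with $(\lambda-1)\sqrt{(\ell-1)/\ell}<1$. Note that $\lambda>1$. Choose $0<\eta\le1/4$ so small that
\begin{equation}\label{eq:eta}
\lambda\sqrt{2(1-\eta)}\ge\Delta\qquad\text{and}\qquad(\lambda-1)\sqrt{(\ell-1)/\ell+\eta}\le1-2\eta .
\end{equation}
Let $\gamma=\min(\delta/4,1/10)$, run the construction of Section \ref{sec:construction}, and fix an outcome as in Lemma \ref{lem:sample}. The centers and clusters are
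\begin{align*}
c_F&=\lambda u_F, & C_F&=c_F+Z_\eta &&(F\in\mathcal F),\\
c_j&=(\lambda-1)\Phi^j/\ell+\lambda\xi^j, & C_j&=\{c_j+u_F:F\in\mathcal F\} &&(1\le j\le a).
\end{align*}
If $K$ is odd, add one distant single-point cluster.

Since $u_F^Tu_{F'}=\Lambda(F\cap F')\le\eta$, two inner centers are at least $\Delta$ apart by \eqref{eq:eta}. An outer center is at distance at least $2\lambda\ge\Delta$ from every inner center and every other outer center, because of the last $M$ coordinates. So the clustering is $\Delta$-separated, and $m\le K^\delta$.

Suppose an exact description uses at most $\chi$ half-spaces for some $P_F$. Each of them can be written $w^T(x-c_F)\le\theta$ with $\|w\|=1$ and $\theta\ge1-\eta$. Draw a fresh copy $(\Phi,\xi)$ conditioned on $\mathcal E_F$, and consider the point
$$X=(\lambda-1)\Phi/\ell+\lambda\xi+u_F,\qquad\text{for which}\qquad X-c_F=(\lambda-1)(\Phi/\ell-u_F)+\lambda\xi .$$

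Fix one half-space and take $U$ from Lemma \ref{lem:tail}. Since $(1-2\gamma)(\ell-\gamma)\ge\ell-2\gamma(\ell+1)$, we have $|U|\le(\ell-\gamma)n$ except with probability $a^{2\gamma}/D$. In that case $\Lambda(F\cup U)\le\ell+\eta$ by Lemma \ref{lem:count}(ii). Also $(1-1/\ell)^2+(\ell-1)/\ell^2=(\ell-1)/\ell$. So, except with probability $a^{2\gamma}/D+a^{-2}$,
$$w^T(X-c_F)\le(\lambda-1)\sqrt{(\ell-1)/\ell+\eta}+2\lambda\tau\le1-\eta ,$$
where the last step uses \eqref{eq:eta} and $\tau\to0$. A union bound over the half-spaces gives
$$\Pr(X\notin P_F)\le\chi(a^{2\gamma}/D+a^{-2})\le a^{-\gamma}+a^{-1}.$$

The vectors $\Phi$ and $\xi$ occupy different coordinates, so $X$ is an affine function of $\Phi+\xi$. The event $X\in P_F$ therefore says that $\Phi+\xi$ lies in a polyhedron with at most $\chi$ half-spaces. By Lemma \ref{lem:sample}(ii), some $j\in\Gamma(F)$ has $c_j+u_F\in P_F$. This point belongs to $C_j$, which contradicts exactness.

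Every $P_F$ thus has more than $\chi$ half-spaces. The size is at least $a\chi$, which exceeds $K^{2-1/(\ell+1)-\delta}$ for large $K$.
\end{proof}

\begin{proof}[Proof of (c)]
Let $\lambda=\Delta/\sqrt2\in(1,2)$ and fix $0<\eta<2-\lambda$. In $\R^K$ take $c_i=\lambda e_i$ and $C_i=c_i+(Z_\eta\cup\{e_1,\dots,e_K\})$. The polyhedron $P_i$ must exclude the $K-1$ points $c_j+e_i$ with $j\ne i$. Their offsets from $c_i$ are $\lambda e_j-(\lambda-1)e_i$. If one half-space of $P_i$ excludes $t$ of these points, it also excludes their average. Hence
$$(1-\eta)^2<\lambda^2/t+(\lambda-1)^2 .$$
Since $1-\eta>\lambda-1$, the number $t$ is bounded in terms of $\Delta$. Each $P_i$ therefore has $\Omega(K)$ half-spaces.
\end{proof}

\subsection{Proof of Theorem \ref{thm:gauss}}

\begin{proof}[Proof of (a)]
Let $\Delta$ be the separation. For $i\ne i'$ let $w_{ii'}$ be the unit vector from $c_i$ towards $c_{i'}$, and put $h_{ii'}=\{x:w_{ii'}^T(x-c_i)\le\Delta/4\}$. Split the components into blocks of size at most $r=\lceil\sqrt K\rceil$, using $\lceil K/r\rceil$ blocks. For each $j$ and each block, mark one member of the block whose center is nearest to $c_j$. Let $P_i$ use $h_{ii'}$ for all other $i'$ in its block, and $h_{ij}$ for every $j\ne i$ for which $i$ is marked. The size is at most $K(r-1)+K\lceil K/r\rceil\le3K^{3/2}$.

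For $i\ne j$, some half-space $h_{ii'}$ of $P_i$ has $w_{ii'}^T(c_j-c_i)\ge\Delta/2$. If $i$ is marked for $j$, take $i'=j$. Otherwise take the member $i'$ of its block that is marked for $j$, and use $\|c_j-c_{i'}\|\le\|c_j-c_i\|$. So a point from component $j$ is correctly explained unless it deviates from $c_j$ by at least $\Delta/4$ in one of at most $2(K-1)$ fixed directions. This has probability at most $2Ke^{-\Delta^2/32}\le\varepsilon$.
\end{proof}

\begin{proof}[Proof of (b)]
Put $A_1=3(1+\sqrt2)A_0+3$. Run the construction of Section \ref{sec:construction} with
$$\ell=1,\qquad\gamma=\min(\delta/4,1/10),\qquad\eta=\min\big(1/4,(12\kappa A_1)^{-2}\big),$$
and fix an outcome as in Lemma \ref{lem:sample}. Let $\lambda=\kappa\sqrt{\ln K}$. The inner components are $\mathcal N(c_F,I)$ with $c_F=\lambda u_F$. The outer components are $\mathcal N(c_j,I/4)$ with $c_j=\lambda(\Phi^j+\xi^j)$. If $K$ is odd, add one distant component of unit variance. By Lemmas \ref{lem:count}(i) and \ref{lem:sample}(i), the separation is at least $\lambda$.

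\emph{Step 1: tails in one direction.} Fix $F$ and let $v=\lambda(\Phi+\xi-u_F)$ for a fresh copy conditioned on $\mathcal E_F$. Put $z^*=(1/2-2\gamma)\ln a$. We claim that for large $a$, every unit vector $w$ and every $z\in[1,z^*]$,
\begin{equation}\label{eq:subg}
\Pr\big(w^Tv>3\kappa\sqrt{\eta z}\big)\le2e^{-z}.
\end{equation}
Let $y=2z/((1-2\gamma)\ln a)$, so that $y\le1-\gamma$ and $y\le4z/\ln a$. By Lemma \ref{lem:tail}(i), $|U|\le yn$ except with probability $e^{-z}$. In that case $\Lambda(F\cup U)-1\le\eta y$ by Lemma \ref{lem:count}(iii). By Lemma \ref{lem:tail}(ii), except with a further probability $a^{-2}\le e^{-z}$,
$$w^Tv\le2\lambda\sqrt{\eta z/\ln a}+2\lambda\tau .$$
Since $\lambda/\sqrt{\ln a}\to\kappa$ and $\lambda\tau\to0$, this proves \eqref{eq:subg}.

\emph{Step 2: chaining.} Let $P$ be a polyhedron with at most $\chi$ half-spaces and standard Gaussian measure at least $3/4$. We show that $\Pr(2v\in P)\ge0.9$.

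Each half-space of $P$ has measure at least $3/4$, so it contains $B(0,2/3)$. Hence $P=\{x:f(x)\le1\}$, where $f(x)=\max_{t\in T}t^Tx$ and $T$ is a set of at most $\chi+1$ vectors of norm at most $3/2$, including $0$. We have $\mathrm{Var}f(g)\le9/4$ and $\Pr(f(g)\le1)\ge3/4$. It follows that $\E f(g)\le1+\sqrt3<3$.

Take the sets $T_i$ from the majorizing measure theorem, and let $i_1\ge1$ be least with $2^{2^{i_1}}\ge|T|$. For $t\in T$ put $\pi_0(t)=0$ and $\pi_{i_1}(t)=t$. For $0<i<i_1$ let $\pi_i(t)$ be a nearest point of $T_i$. By the triangle inequality,
$$\sum_{i=1}^{i_1}2^{i/2}\|\pi_i(t)-\pi_{i-1}(t)\|\le A_1\qquad\text{for all }t\in T.$$

As $t$ varies, the increment $\pi_i(t)-\pi_{i-1}(t)$ takes at most $N_i=\min(|T|,2^{2^{i+1}})$ values. Put $z_i=\ln(20\cdot2^iN_i)$. Then $1\le z_i\le4\cdot2^i$. Also $z_i\le\ln\chi+O(\ln\ln a)\le z^*$ for large $a$. Apply \eqref{eq:subg} with $z=z_i$ to the direction of each nonzero increment at level $i$. The total failure probability is at most $\sum_i2N_ie^{-z_i}\le0.1$. If none of these fails, then
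$$f(v)\le\max_{t\in T}\sum_{i=1}^{i_1}3\kappa\sqrt{\eta z_i}\,\|\pi_i(t)-\pi_{i-1}(t)\|\le6\kappa A_1\sqrt\eta\le1/2 ,$$
and so $2v\in P$.

\emph{Step 3: counting errors.} Take a description with error at most $1/100$. Call a component \emph{bad} if its points are incorrectly explained with probability more than $1/4$. At most $K/25\le0.09a$ components are bad. Suppose the size is less than $a\chi/10$. Then at least $0.81a$ inner components $F$ are not bad and use at most $\chi$ half-spaces.

For each such $F$, Step 2 applies to $P=P_F-c_F$. By Lemma \ref{lem:sample}(ii), at least $0.8\cdot0.9D$ indices $j\in\Gamma(F)$ satisfy $2(c_j-c_F)\in P$. A point from such a component $j$ has the form
$$c_j+g/2=c_F+\tfrac12\big(2(c_j-c_F)+g\big).$$
By convexity it lies in $P_F$ whenever $g\in P$, which has probability at least $3/4$. So component $j$ is bad. Counting pairs $(F,j)$ and using Lemma \ref{lem:sample}(iii),
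$$0.58\,aD\le\sum_{j\text{ bad}}\deg(j)\le\sqrt{0.09a\cdot3aD^2}<0.52\,aD ,$$
a contradiction. The size is therefore at least $a\chi/10$, which exceeds $K^{3/2-\delta}$ for large $K$.
\end{proof}

\begin{proof}[Proof of (c)]
Consider descriptions in which each polyhedron has at most $K^{3/2}$ half-spaces. Their sets of incorrectly explained points induce at most $(N+1)^{(m+1)K^{5/2}}$ subsets on $N$ labeled points. Since $m\le K$, the logarithm of this number is $o(N)$. By the Vapnik--Chervonenkis inequality, with probability $1-o(1)$ the sample error of every such description is within $1/200$ of its true error. Now apply (b).
\end{proof}

\subsection{Proof of Theorem \ref{thm:disjoint}}

\begin{proof}
Let $c_i=\Delta e_i\in\R^K$. We first show that if polyhedra $P_i\supseteq B(c_i,1/2)$, $i\in I$, have pairwise disjoint interiors, then they use at least $|I|(|I|-1)/(4\Delta^2)$ half-spaces in total.

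Let $E_i$ be the span of the normals of the half-spaces of $P_i$, and let $\Pi_i$ be the orthogonal projection onto $E_i$. For $i\ne j$ there is a unit vector $w$ with $\sup_{P_i}w^Tx\le\inf_{P_j}w^Tx$. Both sides are finite, and $P_i$ is invariant under translation by $E_i^\perp$. Hence $w\in E_i$, and likewise $w\in E_j$. The two balls give $\Delta(w_j-w_i)\ge1$. Therefore
$$\|\Pi_ie_j\|^2+\|\Pi_je_i\|^2\ge w_j^2+w_i^2\ge\frac1{2\Delta^2}.$$
Sum over unordered pairs. Since $\sum_j\|\Pi_ie_j\|^2=\dim E_i$ is at most the number of half-spaces of $P_i$, the bound follows.

For the clusters $C_i=c_i+Z_{1/2}$, every exact description has $P_i\supseteq B(c_i,1/2)$ for all $i$. This gives the first lower bound. The half-spaces $P_i=\{x:x_i\ge\Delta/2\}$ form an exact description of size $K$.

For the Gaussian mixture, error at most $1/100$ implies that at least $0.96K$ components give probability at least $3/4$ to their own polyhedra. Each of these polyhedra contains $B(c_i,2/3)$, which gives the second lower bound.
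\end{proof}

\end{document}
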